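# Exact Capacity of Index Coding for Connected Claw-Free Graphs with Independence Number at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every connected claw-free side information graph with independence number at least four, it is shown that fractional clique covering achieves the entire capacity region and that the broadcast rate can be computed in polynomial time. On these graphs, every linear code over any field can be replaced by a clique covering code with the same message and broadcast lengths, so the minrank equals the clique cover number. The main step rounds the polymatroidal bound along a simplicial clique. The threshold of four is best possible: a connected claw-free graph with independence number three is constructed on which a binary linear code outperforms fractional clique covering.

## I. Introduction

In index coding, a server delivers messages $x_v\in\{0,1\}^{t_v}$, $v\in V$, by one broadcast to receivers that already hold some of them. Receiver $v$ wants $x_v$. We consider symmetric side information, described by an undirected graph $G$ on $V$, so that receiver $v$ holds the messages of its neighbors $N(v)$.

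For $\mathbf t=(t_v)_{v\in V}$, a $(\mathbf t,r)$ index code consists of

- an encoder that computes $r$ bits from the messages, and
- for each $v$, a decoder that always recovers $x_v$ from these bits and the messages in $N(v)$.

The *capacity region* is the closure of the set of vectors $\mathbf t/r$ for which such a code exists. The *broadcast rate* $\beta(G)$ is the infimum of $r/t$ over codes whose messages all have the same length $t$. In a *linear* code over a field $\mathbb F$, symbols of $\mathbb F$ replace bits and the encoder is linear. The least $r$ for a linear code with $t=1$ is the *minrank* $\mathrm{minrk}_{\mathbb F}(G)$ [2].

The broadcast rate is known for perfect graphs [2], for powers of cycles [3], [4], and more generally for complements of circular perfect graphs [5]. For line graphs and fuzzy circular interval graphs on $n$ nodes, Arbabjolfaei and Kim [6] used Ramsey numbers to approximate it by clique covering within a factor of $n^{2/3}$. Chawin and Haviv [7] obtained the factor two for the larger class of quasi-line graphs and asked whether it can be improved. Exact results are available for two parameters related to linear codes. For the complement of a line graph, the chromatic number equals the local chromatic number, by Daneshpajouh, Meunier, and Mizrahi [8], and the local orthogonality dimension over $\mathbb R$, by Attias and Haviv [9].

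Line graphs and fuzzy circular interval graphs are two of the building blocks of claw-free graphs [10]. In this paper, we ask whether excluding the claw is by itself enough to make clique-based coding exactly optimal. For connected graphs, the answer depends on the independence number. If it is at least four, then no code outperforms fractional clique covering, and no linear code outperforms clique covering at any message lengths (Theorem 2). The same argument covers all quasi-line graphs, and gives a polynomial-time algorithm for $\beta$ in both cases. If the independence number is three, both optimality statements can fail (Theorem 3).

The converse does not enumerate the inequalities that bound the capacity region. It turns an arbitrary code into a fractional clique cover, removing one simplicial clique at a time (Theorem 1). As a result, only a coarse form of the structure theorem for claw-free graphs is needed.

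Throughout, $[m]=\{1,\dots,m\}$ and $S+v=S\cup\{v\}$. The set $B_v=V\setminus(N(v)+v)$ consists of the messages that interfere at receiver $v$. We write $\bar G$ for the complement of $G$, and $\alpha$, $\chi$, and $\chi_f$ for the independence, chromatic, and fractional chromatic numbers.

## II. Mathematical Preliminaries

### A. Some Classes of Claw-Free Graphs

A graph is *claw-free* if no node has three pairwise nonadjacent neighbors. It is *quasi-line* if every neighborhood is the union of two cliques. We count the empty set as a clique.

A nonempty clique $K$ is *simplicial* if $N(u)\setminus K$ is a clique for every $u\in K$. In a line graph, for example, the edges at a nonisolated vertex of the underlying graph form a simplicial clique.

A cyclic order of $V$ is *compatible* with $G$ if, for every edge $uv$, one of the two cyclic intervals with ends $u$ and $v$ is a clique.

A graph is a *fuzzy circular interval graph* [10] if there are a map $\phi$ from $V$ to a circle and a finite family of closed arcs such that

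- every arc has two distinct endpoints, and no two arcs share an endpoint;
- any two adjacent nodes are mapped into a common arc;
- if two distinct nonadjacent nodes are mapped into an arc, then they are mapped to its two endpoints.

Line graphs and fuzzy circular interval graphs are quasi-line, and quasi-line graphs are claw-free.

### B. Strip Structures

A *strip structure* of $G$ is a partition of $V$ into nonempty sets, called strips, together with a family of cliques, called hubs, that satisfy the following.

- (S1) Adjacent nodes in different strips lie in a common hub.
- (S2) If $v$ lies in a strip $W$ and a hub $K$, then $(N(v)\cap W)\setminus K$ is a clique.
- (S3) No node lies in three hubs. A node of a strip $W$ that lies in two hubs $K,K'$ has no neighbor in $W\setminus(K\cup K')$.

**Lemma 1** (Chudnovsky and Seymour [11, 7.2]). *Let $G$ be a connected claw-free graph whose node set is not the union of three cliques. Then $G$ has a strip structure with at least two strips, or $G$ is a thickening of an icosahedral, an antiprismatic, or a long circular interval trigraph.*

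We need only two facts about these thickenings. The first two kinds have independence number at most three, and those of the third kind are fuzzy circular interval graphs. The classification of the strips in [11] will not be used.

**Lemma 2.** *Let $G$ be connected, and either claw-free with $\alpha(G)\ge4$ or quasi-line. Then $G$ has a simplicial clique or is a fuzzy circular interval graph.*

*Proof:* Suppose that $G$ is not a fuzzy circular interval graph. If $\alpha(G)\ge4$, Lemma 1 gives a strip structure with at least two strips, and some hub is nonempty by connectivity. If $G$ is quasi-line, then it is a composition of fuzzy linear interval strips [10], [12, 1.1], which is a special kind of strip structure with a nonempty hub.

Let $K$ be a nonempty hub and let $u\in K$. If $u$ lies in no other hub, then $N(u)\setminus K$ is contained in the strip of $u$ by (S1), and is a clique by (S2). If $u$ lies in a second hub $K'$, then $N(u)\setminus K\subseteq K'$ by (S1) and (S3). Hence $K$ is simplicial. ∎

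### C. Polymatroids

A *polymatroid* on $V$ is a nondecreasing function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$ and
$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T),\qquad S,T\subseteq V.$$

**Lemma 3** (Helgason [14]). *For every integer-valued polymatroid $f$ on $V$, there are a matroid and subsets $X_v$, $v\in V$, of its ground set such that $f(S)$ is the rank of $X_S=\bigcup_{v\in S}X_v$ for all $S\subseteq V$.*

## III. Existing Bounds on the Capacity Region

A *$(\mathbf t,r)$ cover* of $G$ is a list of $r$ cliques, with repetition allowed, such that each node $v$ belongs to at least $t_v$ of them. Birk and Kol [1] proposed sending, for each clique, the sum of one symbol from each of its messages. The fractional version of their scheme appears in [3].

**Proposition 1** (Clique covering bounds). *A $(\mathbf t,r)$ cover yields a linear $(\mathbf t,r)$ code over every field. Hence the capacity region contains the convex hull $\mathcal R(G)$ of the indicator vectors of the cliques of $G$. Moreover, $\beta(G)\le\chi_f(\bar G)$ and $\mathrm{minrk}_{\mathbb F}(G)\le\chi(\bar G)$.*

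For nonnegative integers $t_v$ and $r$, call $(f,\mathbf t,r)$ *admissible* for $G$ if $f$ is a polymatroid on $V$ and
$$f(V)\le r,\qquad f(B_v+v)-f(B_v)\ge t_v\quad\text{for all }v\in V.$$
By submodularity, an admissible triple satisfies
$$f(S+v)\ge f(S)+t_v\qquad\text{whenever }S\subseteq B_v. \tag{1}$$
Thus admissibility is preserved by adding edges and by restricting to an induced subgraph.

The next bound is due to Blasiak, Kleinberg, and Lubetzky [3], and in this form to Arbabjolfaei, Bandemer, Kim, Şaşoğlu, and Wang [15].

**Proposition 2** (Polymatroidal bound). *If a $(\mathbf t,r)$ code exists, then $(f,\mathbf t,r)$ is admissible for some $f$. If the code is linear over a field, then $f$ can be taken to be integer-valued.*

Indeed, let the messages be independent and uniform, and let $f(S)$ be the conditional entropy of the broadcast given the messages outside $S$. For a linear code, let $f(S)$ be the rank of the encoder restricted to the messages in $S$.

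## IV. Graphs with Independence Number at Least Four

We treat linear and nonlinear codes together by means of the following property.

**Definition 1.** A graph is *tight* if it has a $(\mathbf t,r)$ cover whenever $(f,\mathbf t,r)$ is admissible for some integer-valued $f$.

The graph with no nodes is tight. Our main tool does not assume that the graph is claw-free.

**Theorem 1.** *Let $K$ be a simplicial clique of an undirected graph $G$. If $G-K$ is tight, then so is $G$.*

The proof spends $f(K)$ cliques to cover $K$ and to make up for what the other receivers lose when $K$ is contracted. A related induction for real orthogonal representations, which deletes a star of a line graph and projects along one vector, appears in [9].

*Proof:* Let $(f,\mathbf t,r)$ be admissible with $f$ integer-valued, and represent $f$ as in Lemma 3. Put $m=f(K)$. Choose a basis $e_1,\dots,e_m$ of $X_K$ and nodes $u_i\in K$ with $e_i\in X_{u_i}$. For $S\subseteq K$, define
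$$I(S)=\{i\in[m]: e_i\text{ lies in the closure of }X_S\cup\{e_1,\dots,e_{i-1}\}\}.$$
Then $I(S)\subseteq I(T)$ for $S\subseteq T$, and $i\in I(\{u_i\})$.

As $i$ runs from $0$ to $m$, the rank of $X_S\cup\{e_1,\dots,e_i\}$ grows from $f(S)$ to $m$. It stays the same at the steps $i\in I(S)$ and increases by one at the others. Therefore
$$|I(S)|=f(S). \tag{2}$$

For $i\in[m]$, let
$$Q_i=\{u\in K: i\in I(\{u\})\}\ \cup\ \{v\in V\setminus K: i\notin I(K\cap B_v)\}.$$
We claim that $Q_i$ is a clique. If $u\in Q_i\cap K$ and $v\in Q_i\setminus K$ were nonadjacent, then $i\in I(\{u\})\subseteq I(K\cap B_v)$, a contradiction. Hence all such pairs are adjacent. Since $u_i\in Q_i$, it follows that $Q_i\setminus K\subseteq N(u_i)\setminus K$. The latter set is a clique because $K$ is simplicial, and the claim follows.

By (1) and (2), each $u\in K$ belongs to $f(\{u\})\ge t_u$ of these cliques. Each $v\notin K$ belongs to exactly
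$$c_v=f(K)-f(K\cap B_v)$$
of them.

Now define the integer-valued polymatroid $f'(S)=f(S\cup K)-f(K)$ on $V\setminus K$. We have $f'(V\setminus K)\le r-m$. For $v\notin K$, put $B'_v=B_v\setminus K$. Monotonicity and submodularity give
$$\begin{aligned}
f'(B'_v+v)-f'(B'_v)&=f((B_v\cup K)+v)-f(B_v\cup K)\\
&\ge f(B_v+v)-\bigl(f(B_v)+f(K)-f(K\cap B_v)\bigr)\\
&\ge t_v-c_v .
\end{aligned}$$
Thus $(f',\mathbf t',r-m)$ is admissible for $G-K$, where $t'_v=\max\{t_v-c_v,0\}$. Since $G-K$ is tight, it has a $(\mathbf t',r-m)$ cover. Together with $Q_1,\dots,Q_m$, this is a $(\mathbf t,r)$ cover of $G$. ∎

In a claw-free graph, removing a simplicial clique exposes new ones. This was observed by Chudnovsky and Seymour [13], and it allows us to iterate Theorem 1.

**Corollary 1.** *A claw-free graph in which every component has a simplicial clique is tight.*

*Proof:* Let $K$ be a simplicial clique. By Theorem 1 and induction, it suffices to find a simplicial clique in every component $C$ of $G-K$ that is not a component of $G$. Some $u\in K$ has a neighbor in $C$, so $L=N(u)\setminus K$ is a nonempty clique of $C$. For $v\in L$, the neighbors of $v$ outside $K\cup L$ are nonadjacent to $u$. They are therefore pairwise adjacent, as otherwise $v$ would be the center of a claw. Hence $L$ is simplicial in $C$. ∎

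We turn to the second outcome of Lemma 2. The next lemma is a polymatroid version of known facts. The broadcast rate of these graphs follows from Bang-Jensen and Huang [16] and Bhavana and Krishnan [5]. The proof combines Minty's potential argument [17] with the converse for powers of cycles [3], [4].

**Lemma 4.** *A graph with a compatible cyclic order is tight.*

*Proof:* Number the nodes $1,\dots,n$ in this order, and let $(f,\mathbf t,r)$ be admissible. By (1), $t_v\le r$ for all $v$, so we may assume $r>0$. We seek integers $p_v$ such that
$$p_u+t_u\le p_v,\qquad p_v+t_v\le p_u+r \tag{3}$$
for all nonadjacent $u<v$. Given these, assign to $v$ the residues of $p_v,\dots,p_v+t_v-1$ modulo $r$. Nonadjacent nodes receive disjoint sets of residues, so the $r$ residues define a $(\mathbf t,r)$ cover.

The system (3) consists of difference constraints. It has an integer solution if every directed cycle of $\bar G$, including those of length two, satisfies
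$$T\le kr, \tag{4}$$
where $T$ is the sum of $t_v$ over the cycle and $k\ge1$ is the number of steps that go to a smaller node.

Fix such a cycle, of length $m$. Restrict $G$ and $f$ to its nodes, and relabel them by $\mathbb Z_m$ in the inherited cyclic order, which is still compatible.

*Case 1: $m\le2k$.* By (1), $t_u+t_v\le r$ for each step $u\to v$. Summing over the steps gives $2T\le mr\le2kr$.

*Case 2: $m>2k$.* Draw each step as a clockwise arc. Every gap between consecutive nodes is crossed exactly $k$ times. If $\{j,\dots,j+k\}$ were a clique of $G$, all $k+1$ steps that start in it would end outside it, and would cross the gap after $j+k$. Hence no $k+1$ consecutive nodes form a clique. By compatibility,
$$\{j+k,\dots,j+m-k\}\subseteq B_j,\qquad j\in\mathbb Z_m. \tag{5}$$

For $0\le s\le m$, let
$$g(s)=\sum_{j\in\mathbb Z_m}f(\{j+1,\dots,j+s\}).$$
Submodularity, applied to each interval and its shift by one, gives $2g(s)\ge g(s-1)+g(s+1)$ for $0<s<m$. Thus $g$ is concave.

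Put $\ell=m-2k+1$. By (1) and (5), $g(1)\ge T$ and $g(\ell+k)-g(\ell)\ge T$. By concavity, each increment of $g$ before $\ell$ is at least $T/k$. Therefore
$$mr\ge g(\ell+k)\ge T+(\ell-1)\frac Tk+T=\frac{mT}{k},$$
which proves (4). ∎

To allow fuzziness, we simplify the edges between pairs of cliques, as is often done in coloring claw-free graphs; see, e.g., [18].

**Lemma 5.** *Every fuzzy circular interval graph is tight.*

*Proof:* We use induction on the number of nonadjacent pairs.

*Case 1: Each arc contains at most one nonadjacent pair.* Order the nodes cyclically by $\phi$. Break ties so that the members of each such pair come first and last among the nodes of their arc. This is possible because no two arcs share an endpoint. Any two adjacent nodes lie in an arc, and the nodes from one to the other within that arc form a clique. The order is thus compatible, and Lemma 4 applies.

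*Case 2: Some arc contains at least two nonadjacent pairs.* Let $A$ and $B$ be the sets of nodes mapped to its two endpoints. Both are cliques. Since no other arc ends at these points, all nodes of $A$ have the same neighbors outside $A\cup B$, and so do all nodes of $B$.

Let $(f,\mathbf t,r)$ be admissible with $f$ integer-valued. Choose a nonadjacent pair $(a^*,b^*)\in A\times B$ that maximizes $t_{a^*}+t_{b^*}$, and make all other pairs in $A\times B$ adjacent. The new graph is a fuzzy circular interval graph with the same $\phi$ and arcs, and the triple remains admissible. By induction, the new graph has a $(\mathbf t,r)$ cover.

List the cliques of this cover that meet $A\cup B$ in the following order: those that meet only $A$, those that meet both $A$ and $B$, and those that meet only $B$. The list has length at least $t_{a^*}+t_{b^*}$. Remove $A\cup B$ from these cliques. Then insert each $a\in A$ into the first $t_a$ of them, and each $b\in B$ into the last $t_b$.

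A node of $A$ is inserted only into cliques that previously met $A$, and likewise for $B$. If $a$ and $b$ are nonadjacent in $G$, then $t_a+t_b\le t_{a^*}+t_{b^*}$, so they are never inserted into the same clique. The result is a $(\mathbf t,r)$ cover of $G$. ∎

We can now establish the main result.

**Theorem 2.** *Let $G$ be a connected claw-free graph with $\alpha(G)\ge4$.*

1. *The capacity region of $G$ is $\mathcal R(G)$. In particular, $\beta(G)=\chi_f(\bar G)$.*
2. *Over every field $\mathbb F$, a linear $(\mathbf t,r)$ code exists if and only if a $(\mathbf t,r)$ cover exists. In particular, $\mathrm{minrk}_{\mathbb F}(G)=\chi(\bar G)$.*

*Both statements also hold, for any independence number, if $G$ is a connected claw-free graph with a simplicial clique or a quasi-line graph.*

*Proof:* By Lemma 2, Corollary 1, and Lemma 5, every connected graph in the statement is tight. To handle disconnected quasi-line graphs, we check that a disjoint union of tight graphs on $V_1$ and $V_2$ is tight. Use the restriction of $f$ to $V_1$ with $f(V_1)$ cliques, and use $S\mapsto f(S\cup V_1)-f(V_1)$ on $V_2$ with $r-f(V_1)$ cliques. Both triples are admissible, the second because $V_1\subseteq B_v$ for $v\in V_2$.

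Statement 2 now follows from Propositions 1 and 2.

For statement 1, suppose that an arbitrary $(\mathbf t,r)$ code exists. By Proposition 2, the functions $f$ for which $(f,\mathbf t,r)$ is admissible form a nonempty polyhedron. It is defined by inequalities with integer coefficients, so it contains a rational point $f$. Choose a positive integer $M$ such that $Mf$ is integer-valued. Then $(Mf,M\mathbf t,Mr)$ is admissible, and $G$ has an $(M\mathbf t,Mr)$ cover. By shrinking cliques, we may assume that each $v$ is covered exactly $Mt_v$ times. Averaging the cliques gives $\mathbf t/r\in\mathcal R(G)$. Proposition 1 gives the reverse inclusion. ∎

**Corollary 2.** *For the graphs in Theorem 2, the broadcast rate can be computed in polynomial time.*

*Proof:* We first show that every nonempty induced subgraph has a node whose neighborhood is the union of two cliques. This is clear for quasi-line graphs. In the remaining cases, Lemma 2 and the proof of Corollary 1 partition $V$ into cliques $K_1,K_2,\dots$, each of which is simplicial once its predecessors are deleted. Given a nonempty $S\subseteq V$, take a node of $S$ in the first $K_i$ that meets $S$.

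Such a node can be found by testing complements of neighborhoods for bipartiteness. A heaviest clique through it is obtained from a maximum weight independent set in a bipartite graph. Deleting the node and repeating, we find a maximum weight clique of $G$ in polynomial time. This is a separation oracle for the linear program
$$\chi_f(\bar G)=\max\Bigl\{\sum_{v}y_v:\ y\ge0,\ \sum_{v\in Q}y_v\le1\text{ for every clique }Q\text{ of }G\Bigr\}, \tag{6}$$
which can therefore be solved by the ellipsoid method [19]. ∎

**Remark 1.** Theorem 2 extends well beyond quasi-line graphs. For $m\ge2$, let $G_m$ have node set $\{0,1\}^m\cup([m]\times\{0,1\})$, where $(i,e)$ is nonadjacent to $(i,1-e)$ and to the words $w$ with $w_i=e$, and all other pairs are adjacent. The complement is triangle-free, so $G_m$ is claw-free, and the words form a simplicial clique. For $m\ge3$, the neighborhood of $(m,0)$ is a copy of $G_{m-1}$, which contains an induced 5-cycle. Hence $G_m$ is not quasi-line. Joining one end of a new path to all the words gives connected claw-free examples with arbitrarily large independence number.

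**Remark 2.** Suppose that the nodes of a tight graph carry vectors over some field, that the vector of each $v$ lies outside the span of the vectors of $B_v$, and that the vectors of each $B_v+v$ span at most $\ell$ dimensions. Their rank function, truncated at $\ell$, is admissible with $t_v=1$ and $r=\ell$. Hence $\chi(\bar G)\le\ell$. This extends the equalities of [8], [9] to every field and to the complements of all graphs in Theorem 2.

## V. Graphs with Independence Number Three

We now show that the number four in Theorem 2 cannot be lowered.

Let $P$ be the set of $3\times3$ matrices $p$ over $\mathbb F_2$ that have rank one and satisfy $p^2=p$. Call $p,q\in P$ *orthogonal* if $pq=qp=0$. This orthogonality graph goes back to Peeters [20].

**Lemma 6.** *The set $P$ has 28 elements, each orthogonal to exactly six others. If $U\subseteq P$ contains $h$ unordered orthogonal pairs, then $|U|-h\le9$.*

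*Proof:* An element of $P$ is the projection onto a line along a complementary plane, which gives $7\cdot4=28$ choices. The elements orthogonal to $p$ correspond to the $3\cdot2=6$ rank-one projections of $\ker p$.

Each of the 28 unordered bases of $\mathbb F_2^3$ gives three pairwise orthogonal coordinate projections, and each $p$ arises from three bases. A set with no orthogonal pair therefore has at most $\lfloor28/3\rfloor=9$ elements. Such a set is obtained from $U$ by deleting at most $h$ elements. ∎

**Theorem 3.** *There is a connected claw-free graph $G$ with $\alpha(G)=3$ that has a binary linear code with 8-bit messages and a 30-bit broadcast, and*
$$\beta(G)\le\frac{15}{4}<\frac{559}{149}\le\chi_f(\bar G).$$

*Proof:* The node set is $\{a\}\cup P\cup W\cup D$, where $W=\{0,1\}^5$ and
$$D=\{(i,e,p,q): i\in[5],\ e\in\{0,1\},\ p,q\in P\text{ orthogonal}\}.$$
The *mate* of $(i,e,p,q)$ is $(i,1-e,q,p)$. By Lemma 6, $D$ has 1680 nodes, which form 840 pairs of mates. We declare the following *conflicts*:

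- $a$ conflicts with every node of $P\cup W$;
- each word $w\in W$ conflicts with its bitwise complement $\bar w$;
- $(i,e,p,q)$ conflicts with its mate, with $p$, and with every word $w$ such that $w_i=e$.

Two distinct nodes are adjacent in $G$ if and only if they do not conflict.

*Step 1: The graph.* The nodes that conflict with a given $d\in D$ have no conflicts among themselves. The only conflicts within $P\cup W$ are the pairs $\{w,\bar w\}$. Hence the independent triples of $G$ are exactly the sets $\{a,w,\bar w\}$, and $\alpha(G)=3$.

Every node of $P\cup W$ conflicts with $a$, and every node of $D$ conflicts with $w$ or $\bar w$. Thus no node is adjacent to all members of an independent triple, and $G$ is claw-free. It is connected because $a$ is adjacent to all of $D$, every word has a neighbor in $D$, and every node of $P$ is adjacent to every word.

*Step 2: The code.* The first 24 bits are sums over the following cliques.

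| Clique | Taken for | Uses of each | Bits delivered per node |
|---|---|---|---|
| $a$ and all nodes $(\cdot,e,\cdot,\cdot)$ | each $e$ | 4 | 8 to $a$, 4 in $D$ |
| $\{w:w_i\ne e\}$ and all nodes $(i,e,\cdot,\cdot)$ | each $(i,e)$ | 1 | 5 in $W$, 1 in $D$ |
| $P\cup\{w:w_1=e\}$ | each $e$ | 3 | 3 in $W$, 6 in $P$ |

It remains to deliver two bits to each node of $P$ and three bits to each node of $D$. Fix $e\in\{0,1\}$, and assign projections of $\mathbb F_2^3$ to the nodes of $P\cup D$ by
$$\Pi_p=p,\qquad \Pi_{(i,e,p,q)}=q,\qquad \Pi_{(i,1-e,p,q)}=I-p.$$
Two conflicting nodes receive either two orthogonal elements of $P$, or an element $p$ and its complement $I-p$. Thus $\Pi_u\Pi_v=0$ whenever $u,v\in P\cup D$ conflict.

For each $v\in P\cup D$, encode $\operatorname{rank}\Pi_v$ new bits of $x_v$ linearly and bijectively as a vector $z_v$ in the image of $\Pi_v$. Broadcast the three bits of $\sum_v z_v$. Receiver $v$ subtracts the terms of its neighbors and applies $\Pi_v$, which leaves $z_v$.

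Doing this for both values of $e$ costs six bits. It delivers $1+1$ bits to each node of $P$ and $1+2$ bits to each node of $D$. Every receiver now has 8 bits, and 30 bits have been sent.

*Step 3: Fractional clique covers.* Give weight $54$ to $a$, weight $6$ to each node of $P$, weight $726/16$ to each word, and weight $1$ to each node of $D$. The total weight is
$$54+168+1452+1680=3354.$$
We show that every clique $Q$ has weight at most $894$. Let $U=Q\cap P$.

*Case 1: $a\in Q$.* The other nodes of $Q$ lie in $D$, and no two are mates. The weight is at most $54+840=894$.

*Case 2: $Q\subseteq P\cup D$.* Suppose that $U$ contains $h$ orthogonal pairs. Each such pair $\{p,q\}$ excludes from $Q$ all nodes $(i,e,p,q)$ and $(i,e,q,p)$, which form ten pairs of mates. By Lemma 6, the weight is at most
$$840-10h+6|U|\le840+6(|U|-h)\le894.$$

*Case 3: $Q$ contains a word.* Then $a\notin Q$. Let $J$ be the set of first coordinates of the nodes in $Q\cap D$, and put $j=\max\{|J|,1\}$. If $(i,e,p,q)\in Q$, then $p\notin U$ and every word in $Q$ has $w_i=1-e$. Thus $i$ determines $e$, and $Q\cap(P\cup D)$ has weight at most
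$$6|U|+6j(28-|U|)\le168j.$$
The words in $Q$ agree on $J$ and include no complementary pair, so there are at most $2^{5-j}$ of them. Hence the weight of $Q$ is at most $726\cdot2^{1-j}+168j$. For $j=1,\dots,5$, this equals
$$894,\quad 699,\quad 685.5,\quad 762.75,\quad 885.375.$$

Dividing the weights by $894$ and using (6), we obtain $\chi_f(\bar G)\ge3354/894=559/149$. This exceeds $15/4$ because $4\cdot559=2236>2235=15\cdot149$. ∎

**Remark 3.** The other two hypotheses of Theorem 2 are also needed. Adding an isolated node to the graph of Theorem 3 gives a disconnected claw-free graph with independence number four on which fractional clique covering is suboptimal.

Alternatively, attach a path of $2m$ new nodes to one of its nodes. The resulting graph is connected, has independence number at least $m+3$, and has only one node that is the center of a claw. Pairing consecutive new nodes shows that its broadcast rate is at most $15/4+m$. Giving weight one in (6) to the new nodes at even distance from the attachment shows that fractional clique covering needs rate at least $559/149+m$.

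## References

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998, pp. 1257–1264.

[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, pp. 1479–1494, 2011.

[3] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Broadcasting with side information: Bounding and approximating the broadcast rate," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, pp. 5811–5823, 2013.

[4] H. Maleki, V. R. Cadambe, and S. A. Jafar, "Index coding: An interference alignment perspective," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, pp. 5402–5432, 2014.

[5] Bhavana M and P. Krishnan, "On index coding for complementary graphs with focus on circular perfect graphs," arXiv:1901.05898, 2019.

[6] F. Arbabjolfaei and Y.-H. Kim, "Approximate capacity of index coding for some classes of graphs," arXiv:1602.02422, 2016.

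[7] D. Chawin and I. Haviv, "Improved approximation algorithms for index coding," arXiv:2408.08382, 2024.

[8] H. R. Daneshpajouh, F. Meunier, and G. Mizrahi, "Colorings of complements of line graphs," *J. Graph Theory*, 2021.

[9] I. Attias and I. Haviv, "Local orthogonality dimension," arXiv:2110.00718, 2021.

[10] M. Chudnovsky and P. Seymour, "The structure of claw-free graphs," in *Surveys in Combinatorics 2005*. Cambridge University Press, 2005, pp. 153–171.

[11] M. Chudnovsky and P. Seymour, "Claw-free graphs. V. Global structure," *J. Combin. Theory Ser. B*, vol. 98, pp. 1373–1410, 2008.

[12] M. Chudnovsky and P. Seymour, "Claw-free graphs. VII. Quasi-line graphs," *J. Combin. Theory Ser. B*, vol. 102, pp. 1267–1294, 2012.

[13] M. Chudnovsky and P. Seymour, "The roots of the independence polynomial of a clawfree graph," *J. Combin. Theory Ser. B*, vol. 97, pp. 350–357, 2007.

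[14] T. Helgason, "Aspects of the theory of hypermatroids," in *Hypergraph Seminar*, Lecture Notes in Mathematics, vol. 411. Springer, 1974, pp. 191–213.

[15] F. Arbabjolfaei, B. Bandemer, Y.-H. Kim, E. Şaşoğlu, and L. Wang, "On the capacity region for index coding," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013, pp. 962–966.

[16] J. Bang-Jensen and J. Huang, "Convex-round graphs are circular-perfect," *J. Graph Theory*, vol. 40, no. 3, pp. 182–194, 2002.

[17] G. J. Minty, "A theorem on $n$-coloring the points of a linear graph," *Amer. Math. Monthly*, vol. 69, pp. 623–624, 1962.

[18] A. D. King and B. A. Reed, "Claw-free graphs, skeletal graphs, and a stronger conjecture on $\omega$, $\Delta$, and $\chi$," *J. Graph Theory*, vol. 78, pp. 157–194, 2015.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, vol. 16, pp. 417–431, 1996.
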